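\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\gamlow}{\gamma_{\rm low}}
\newcommand{\Flow}{F_{\rm low}}
\newcommand{\nrm}[2]{\|#1\|_{L^{#2}}}
\newcommand{\half}{\tfrac12}
\DeclareMathOperator*{\average}{average}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Sharp complexity of Adagrad-like algorithms under heavy-tailed noise:\\ the best exponent is $p/(p+2)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Adagrad-like algorithms of Gratton, Jerad and Toint scale each variable by the $\mu$-th power of its accumulated squared gradients. Their exact worst-case order of convergence on smooth nonconvex problems is determined for every $\mu\in(0,1)$, when gradients are unbounded and the noise only has a moment of order $p\in(1,2]$. The best choice is $\mu=p/(p+2)$, which is Adagrad only if $p=2$. It reduces the mean squared gradient at the rate $k^{-1+4/(p(p+2))}$ whenever $p>\sqrt5-1$, and no member of the class has a guaranteed rate for smaller $p$. A second class is then shown to be polynomially faster than every member of the first for each $p<2$.
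\end{abstract}

\section{Introduction}

First-order methods that use no function values, such as Adagrad \cite{DHS} and Adam \cite{KB}, are the usual choice when gradients can only be estimated by sampling. Gratton, Jerad and Toint \cite{GJT} embedded Adagrad in a class where its square root is replaced by a power $\mu\in(0,1)$. Their main theorem \cite[Theorem~3.5]{GJT} concerns
\begin{equation}\label{yk}
y_k=\E\Big[\average_{j\in\{0,\dots,k\}}\|G_j\|^2\Big],
\end{equation}
where $G_j$ is the true gradient at the $j$-th iterate. For uniformly bounded samples, it gives $y_k=\calO(k^{-\min(\mu,1-\mu)})$, with an additional logarithm at $\mu=\half$. It therefore singles out Adagrad as the best member of the class.

Sampled gradients are, however, often heavy-tailed \cite{Zhang}. We determine the complexity of the whole class when the noise only has a moment of order $p\in(1,2]$, and find that this conclusion changes. Throughout, the \emph{rate exponent} is the number $\rho$ in a bound $k^{-\rho}$ on squared gradient norms, logarithms being ignored.

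\subsection{Related work}

The analysis in \cite{GJT} builds on \cite{WWB,DBBU}. For $\mu=\half$, bounded gradients have been replaced by affine noise conditions in \cite{Faw,Wang,AK}, and lower bounds for finite variance appear in \cite{JMM,Liu}.

The closest work is that of Liu \cite{Liu}. For noise with bounded conditional $p$-th moments, he shows that the expected average gradient norm of Adagrad is $\widetilde\calO(k^{-(3p-4)/(4p)})$. This corresponds to the rate exponent $3/2-2/p$ and requires $p>4/3$. His lower bound does not match it when $p<2$. Jiang \cite{Jiang} considers the narrower model of additive i.i.d.\ noise with a fixed law, for which he obtains the exponent $\min(1-1/p,\,5/2-3/p)$ and the threshold $p=6/5$. Both papers treat $\mu=\half$, and we know of no heavy-tailed analysis for other values.

Outside the class, tuned clipping attains the minimax exponent $2(p-1)/(3p-2)$ \cite{Zhang}. Normalized methods with mini-batches or momentum attain $1-1/p$ without knowing $p$ \cite{HFH,LZ}.

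\subsection{Our contributions}

\begin{enumerate}
\item We extend \cite[Theorem~3.5]{GJT}, for the same algorithms and the same measure \eqref{yk}, to unbounded gradients and heavy-tailed noise that may grow with the gradient. The rate exponent is
\begin{equation}\label{rho}
\rho(\mu,p)=\min\Big[\,1-\frac{2(1-\mu)}p,\;\;2-\frac2p-\mu,\;\;\frac32-\frac{1+2\mu}p\,\Big],
\end{equation}
provided this number is positive. The orders in \cite{GJT} are the case $p=2$.
\item We prove matching lower bounds for all $\mu$ and $p$, logarithmic factors included, and show that no rate can be guaranteed when $\rho(\mu,p)\le0$.
\item We deduce that the best parameter is $\mu=p/(p+2)$. It exceeds the rate exponent of \cite{Liu} by $(2-p)/(2p+4)$ and lowers the threshold from $4/3$ to $\sqrt5-1$.
\item We analyze a second class, which reaches the exponent $1-1/p$ for every $p>1$. One of its members does not depend on $p$ and outperforms the entire first class for all $p\in(6/5,2)$.
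\end{enumerate}

Section~\ref{s:frame} recalls the algorithmic framework and gives an estimate valid for all non-decreasing scalings. The two classes are studied in Sections~\ref{s:ada} and~\ref{s:mean} and compared in Section~\ref{s:table}. Section~\ref{s:concl} concludes.

\section{A first-order framework with heavy-tailed gradients}\label{s:frame}

We consider the problem $\min_{x\in\R^n}F(x)$ under the following conditions.

\begin{assumption}\label{as1}
$F$ is differentiable and its gradient $G$ is Lipschitz continuous with constant $L$ in the Euclidean norm.
\end{assumption}
\begin{assumption}\label{as2}
$F$ is bounded below by a constant $\Flow$. We set $\Delta=F(x_0)-\Flow$.
\end{assumption}

\noindent
They imply the standard inequalities
\begin{equation}\label{lip}
F(x+s)\le F(x)+G(x)^Ts+\frac L2\|s\|^2,\qquad \|G(x)\|^2\le2L\,(F(x)-\Flow).
\end{equation}
The framework is that of \cite{GJT}.

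\begin{center}
\fbox{\parbox{0.93\textwidth}{
\textbf{Algorithm 2.1: The \textsf{ASGRAD} framework}
\begin{description}
\item[Step 0: Initialization.] Choose $x_0\in\R^n$ and $\gamlow\in(0,1]$, and let $k=0$.
\item[Step 1: Step computation.] Sample an estimate $g_k$ of $G_k=G(x_k)$. Using scaling factors $w_{i,k}>0$, let $s^L_{i,k}=-g_{i,k}/w_{i,k}$ for $i\in\{1,\dots,n\}$.
\item[Step 2: New iterate.] Let $x_{k+1}=x_k+\gamma_ks_k^L$, where $\gamma_k\in[\gamlow,1]$. Replace $k$ by $k+1$ and go to Step~1.
\end{description}}}
\end{center}

\noindent
Let $(\calF_j)_{j\ge0}$ be a filtration such that $x_j$ and $\gamma_j$ are $\calF_j$-measurable, while $g_j$ and $w_{i,j}$ are $\calF_{j+1}$-measurable. We write $\E_j=\E[\,\cdot\mid\calF_j]$.

\begin{assumption}\label{as3}
There are constants $p\in(1,2]$ and $\sigma,\kappa\ge0$ such that, for all $i$ and $j$,
\[
\E_j[g_j]=G_j\qquad\text{and}\qquad
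\big(\E_j|g_{i,j}-G_{i,j}|^p\big)^{1/p}\le\sigma+\kappa|G_{i,j}|.
\]
\end{assumption}

\noindent
Unbiased samples with $\|g_j\|_\infty\le\kappa_g$, as in \cite{GJT}, satisfy this with $p=2$, $\sigma=\kappa_g$ and $\kappa=0$. The noise model of \cite{Liu} is the case $\kappa=0$. Our last assumption holds by construction for both classes below.

\begin{assumption}\label{as4}
For some constant $\omega>0$ and all $i$, we have $\omega\le w_{i,0}\le w_{i,1}\le\cdots$.
\end{assumption}

We fix $k$ and write $T=k+1$. Unless indicated otherwise, sums run over $i\in\{1,\dots,n\}$ and $j\in\{0,\dots,k\}$. The notation $a\lesssim b$ means $a\le Cb$, where $C$ depends only on $n,L,\Delta,p,\sigma,\kappa$ and the algorithm's parameters, and never on $k$. We write $a\asymp b$ if $a\lesssim b\lesssim a$.

Since $\|G_{j+1}\|\le\|G_j\|+L\|g_j\|/\omega$, induction shows that every $g_j$ belongs to $L^p$. Assumption~\ref{as3} and Jensen's inequality also give
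\begin{equation}\label{mom}
\sum_{i,j}\E|g_{i,j}|^p\le\sum_{i,j}\E\big[(\sigma+(1+\kappa)|G_{i,j}|)^p\big]\lesssim T(\sigma^2+y_k)^{p/2}.
\end{equation}

Because $w_{i,j}$ depends on $g_{i,j}$, the step is biased, and the bias does most harm while the scaling is small. We therefore introduce, for the analysis only, a constant floor $\lambda\ge1$ and set
\[
u_{i,-1}=\lambda,\qquad u_{i,j}=\max[\lambda,w_{i,j}],\qquad d_{i,j}=\frac1{u_{i,j-1}}-\frac1{u_{i,j}}\ge0 .
\]
The floor plays the role of the free offset that Liu \cite{Liu} adds to the proxy stepsize of \cite{WWB}. We also let $\alpha=2/p-1\in[0,1)$, $\theta_0=1$ and $\theta_j=(j+1)^\alpha-j^\alpha$ for $j\ge1$. Then
\begin{equation}\label{theta}
\alpha(j+1)^{\alpha-1}\le\theta_j\le(j+1)^{\alpha-1},\qquad\sum_{\ell=0}^j\theta_\ell=(j+1)^\alpha .
\end{equation}
We first bound the expected decrease of the linear model.

\begin{lemma}\label{l:step}
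Suppose that Assumptions~\ref{as1}--\ref{as4} hold, and let $\kappa_1=\frac14(4+4\kappa)^{p/(p-1)}$. Then
\[
G_{i,j}\,\E_j\Big[\frac{g_{i,j}}{u_{i,j}}\Big]\ge\frac{G_{i,j}^2}{2u_{i,j-1}}-\frac{\sigma^2\theta_j}{u_{i,j-1}}-\big(\kappa_1G_{i,j}^2+\sigma^2(j+1)^\alpha\big)\,\E_j[d_{i,j}].
\]
\end{lemma}
\begin{proof}See Appendix~\ref{a:step}.\end{proof}

Summing such inequalities controls a sum of squared gradients with random weights. To remove the weights we need its higher moments, which the next lemma provides. Define
\[
S=\sum_{i,j}\frac{G_{i,j}^2}{u_{i,j-1}},\qquad
Q=\sum_{i,j}(s^L_{i,j})^2,\qquad
Q_\lambda=\sum_{i,j}(s^L_{i,j})^2\,\mathbf 1_{\{w_{i,j}<\lambda\}},\qquad
P=\sum_{i,j}\frac{\theta_j}{u_{i,j-1}}.
\]

\begin{lemma}\label{l:key}
Suppose that Assumptions~\ref{as1}--\ref{as4} hold, that $r\in(1,\infty)$ and that $Q\in L^r$. Then
\[
\nrm Sr\le C\Big(\Delta+\nrm Qr+\lambda\nrm{Q_\lambda}r+\sigma^2\nrm Pr\Big),
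\]
where $C$ depends only on $r,p,\kappa,L$ and $\gamlow$.
\end{lemma}
\begin{proof}See Appendix~\ref{a:key}.\end{proof}

We finally record two elementary facts. If $0<v_{-1}\le v_0\le\dots\le v_m$ and $a>0$, then
\begin{equation}\label{int}
\sum_{j=0}^m\frac{v_j-v_{j-1}}{v_j^a}\le\int_{v_{-1}}^{v_m}\frac{dt}{t^a}.
\end{equation}
If $X\ge1$ is a random variable with $\nu=(\E X^a)^{1/a}<\infty$, then $0\le\log X\le\log\nu+(r/a)(X/\nu)^{a/r}$, so that
\begin{equation}\label{logmom}
\nrm{\log X}r\le\log\nu+r/a .
\end{equation}

\section{The Adagrad-like class of \textsf{ASGRAD} algorithms}\label{s:ada}

The first class is defined, for $\varsigma>0$ and $\mu\in(0,1)$, by
\begin{equation}\label{wada}
w_{i,k}=v_{i,k}^\mu,\qquad v_{i,k}=\varsigma+\sum_{\ell=0}^kg_{i,\ell}^2 .
\end{equation}
For $t\ge1$, let
\[
\phi(t)=t^{1-2\mu}\ \ (\mu<\half),\qquad\phi(t)=1+\log t\ \ (\mu=\half),\qquad\phi(t)=1\ \ (\mu>\half).
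\]
This function is non-decreasing and satisfies $1\le\phi(st)\le\phi(s)\phi(t)$. We set
\[
A=T^{2/p},\qquad B=T^{2/p-1},\qquad
\calR(T)=\frac{A^\mu}T\Big[\phi(A)+\sqrt{B\phi(B)}\Big].
\]
The three terms in \eqref{rho}, say $\rho_1,\rho_2,\rho_3$, satisfy $\rho_1-\rho_2=\mu(p+2)/p-1$ and $\rho_2-\rho_3=\alpha(\mu-\half)$. The minimum is thus $\rho_1$ for $\mu\le p/(p+2)$, $\rho_2$ for $p/(p+2)\le\mu\le\half$, and $\rho_3$ for $\mu\ge\half$. Substitution gives $\calR(T)=T^{-\rho_1}+T^{-\rho_2}$ for $\mu<\half$ and $\calR(T)\asymp T^{-\rho_3}$ for $\mu>\half$. Altogether,
\begin{equation}\label{Rexp}
\calR(T)\asymp T^{-\rho(\mu,p)}\times
\begin{cases}
1&\text{if }\mu\ne\half,\\
\sqrt{1+\log T}&\text{if }\mu=\half\text{ and }p<2,\\
1+\log T&\text{if }\mu=\half\text{ and }p=2.
\end{cases}
\end{equation}

\begin{theorem}\label{t:upper}
Suppose that Assumptions~\ref{as1}--\ref{as3} hold, that \textsf{ASGRAD} uses the scaling \eqref{wada}, and that $\rho(\mu,p)>0$. Then, for all $k\ge0$,
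\[
\E\Big[\average_{j\in\{0,\dots,k\}}\|G_j\|^2\Big]\lesssim\calR(k+1).
\]
If $p=2$ and $\sigma=0$, the right-hand side can be replaced by $1/(k+1)$, for every $\mu\in(0,1)$.
\end{theorem}

\begin{proof}
From $\rho_3>0$ we get $2\mu<3p/2-1\le p$, so $r=p/(p-2\mu)$ lies in $(1,\infty)$. From $\rho_1>0$ we get $2-2\mu<p$, which is equivalent to
\begin{equation}\label{rcond}
(1-2\mu)\,r<p/2 .
\end{equation}
Let $V=1+\varsigma+\sum_j\|g_j\|^2$ and $\nu=(\E V^{p/2})^{2/p}$. Since $t\mapsto t^{p/2}$ is subadditive and each $g_j$ is in $L^p$, the number $\nu$ is finite, and \eqref{mom} gives
\begin{equation}\label{nu}
\nu\lesssim1+A(\sigma^2+y_k).
\end{equation}
We choose $\lambda=\sqrt{B/\phi(B)}$. In each of the three cases defining $\phi$, we have $1\le\lambda\le B^\mu$.

We now estimate the terms in Lemma~\ref{l:key}. By \eqref{int} with $a=2\mu$, we have $Q\lesssim\phi(V)$. Hence
\[
\nrm Qr\lesssim\phi(\nu).
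\]
This follows from \eqref{rcond} and Jensen's inequality if $\mu<\half$, from \eqref{logmom} if $\mu=\half$, and is immediate if $\mu>\half$. For each $i$, the indices $j$ with $w_{i,j}<\lambda$ form an initial segment on which $v_{i,j}<B$. Applying \eqref{int} to this segment gives $Q_\lambda\lesssim\phi(B)$. Finally, $P\le nB/\lambda$ by \eqref{theta}. Since $\lambda\phi(B)=B/\lambda=\sqrt{B\phi(B)}$, Lemma~\ref{l:key} yields
\[
\nrm Sr\lesssim\phi(\nu)+\sqrt{B\phi(B)} .
\]

We have $\sum_j\|G_j\|^2\le(\lambda+V^\mu)S$. H\"older's inequality with exponents $p/(2\mu)$ and $r$ then gives
\begin{equation}\label{self}
Ty_k\lesssim(\lambda+\nu^\mu)\Big[\phi(\nu)+\sqrt{B\phi(B)}\Big].
\end{equation}
In particular, $y_k$ is finite. Inserting \eqref{nu}, and using $\lambda\le A^\mu$ and the submultiplicativity of $\phi$, we obtain
\begin{equation}\label{self2}
y_k\lesssim\calR(T)\,\psi(y_k),\qquad\text{where }\psi(y)=(1+y)^\mu\phi(1+y).
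\end{equation}
Now $\calR(T)\lesssim1$ because $\rho(\mu,p)>0$, and $\psi(y)=o(y)$ as $y\to\infty$. Thus \eqref{self2} forces $y_k\lesssim1$, and a second use of \eqref{self2} gives $y_k\lesssim\calR(T)$.

If $p=2$ and $\sigma=0$, then $A=T$ and $B=\lambda=1$. In this case \eqref{nu} and \eqref{self} give $Ty_k\lesssim\psi(Ty_k)$, and therefore $Ty_k\lesssim1$.
\end{proof}

The case $p=2$, $\sigma=0$ is the variance condition under which \cite[Theorem~4.4]{GJT} obtains $\calO(k^{-(1-\mu)})$ for other scalings and bounded gradients.

\subsection{Sharpness of the bounds}

Each part of $\calR$ reflects a mechanism. The bias of the steps can raise $F$ by $\sqrt{B\phi(B)}$, and curvature can raise it by $\phi(A)$. Large samples can then inflate the scaling to $A^\mu$, which makes the descent from that height slow. Examples made of a climb and a slow descent are used for $\mu=\half$ by Jiang \cite{Jiang}, who traces their ingredients to work on Adam \cite{Jin,Yu}. We build ours around prescribed iterates, as is customary in worst-case analysis \cite{CGT}. The next lemma supplies the samples for the climb.

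\begin{lemma}\label{l:seq}
Fix $\mu\in(0,1)$, $p\in(1,2]$ and $\varsigma,\gamma>0$, and let $\beta=T^{1/p-1}$. For all large $T$, there exist $a_0,\dots,a_{m-1}\in(0,T\beta]$ such that, with $\bar v_\ell=\varsigma+a_0^2+\dots+a_\ell^2$ and $h_\ell=\gamma a_\ell/\bar v_\ell^{\,\mu}$,
\begin{gather}
\sum_{\ell<m}2\Big(1+\frac{a_\ell}\beta\Big)\le\frac T8,\qquad\bar v_{m-1}\asymp A,\label{seq1}\\
\beta\sum_{\ell<m}h_\ell\gtrsim\sqrt{B\phi(B)},\qquad1+\sum_{\ell<m}h_\ell^2\gtrsim\phi(A).\label{seq2}
\end{gather}
\end{lemma}
\begin{proof}See Appendix~\ref{a:seq}.\end{proof}

Given $L,\sigma>0$ and $p$, we call a problem \emph{admissible} if $n=1$, Assumptions~\ref{as1}--\ref{as3} hold with $\kappa=\Delta=0$, and $g_j=g(x_j,\zeta_j)$ for independent variables $\zeta_j$ uniformly distributed on $[0,1]$.

\begin{theorem}\label{t:lower}
Fix $\mu\in(0,1)$, $p\in(1,2]$ and $\varsigma,L,\sigma>0$. Suppose that \textsf{ASGRAD} uses the scaling \eqref{wada} and a constant stepsize $\gamma$.
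\begin{itemize}
\item[(i)] There is $c>0$ such that, for every large $k$, some admissible problem satisfies
\[
\mathbb P\Big[\,G_j^2\ge c\min[1,\calR(T)]\ \text{ for all }j\in[3T/4,\,k]\,\Big]\ge\frac18 .
\]
In particular, $y_k\gtrsim\min[1,\calR(T)]$ for this problem.
\item[(ii)] For every positive sequence $\eta_k\to0$, there is a single admissible problem such that
\[
\limsup_{k\to\infty}\frac{y_k}{\eta_k\min[1,\calR(k+1)]}=\infty .
\]
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Reductions.} It suffices to treat $L=1$ and $\sigma=2$, with arbitrary $\gamma,\varsigma>0$. Indeed, let $a=\sigma/2$ and $b=L/a$, and let $(\hat F,\hat g)$ be such an example for the parameters $\gamma ba^{1-2\mu}$ and $\varsigma/a^2$. Then $F(x)=(a/b)\hat F(bx)$ and $g(x,\zeta)=a\hat g(bx,\zeta)$ have constants $L$ and $\sigma$, and produce the iterates $\hat x_j/b$.

We may also assume that $2\mu<p$. Otherwise we replace $p$ by $2(1+2\mu)/3\in(2\mu,2)$. For this larger value $\calR(T)\ge1$, and its admissible problems are admissible for $p$ by Jensen's inequality.

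\medskip\noindent
\emph{The objective.} Let $T$ be large and use Lemma~\ref{l:seq}. Set $x_0=z_0=0$ and $z_{\ell+1}=z_\ell+h_\ell$ for $\ell<m$. We take $F(x)=\int_0^xG$, where $G=0$ on $(-\infty,0]$ and
\[
G(x)=\half\min_{0\le\ell\le m}|x-z_\ell|+\half\min[\beta,\,x,\,z_m-x]\qquad(0\le x\le z_m).
\]
Since $\beta z_m\gtrsim1$ and $\beta\to0$, we have $z_m\ge4\beta$. By \eqref{seq2}, the height $H=F(z_m)$ therefore satisfies
\[
H\ge\frac18\sum_{\ell<m}h_\ell^2+\frac14\beta z_m\gtrsim\phi(A)+\sqrt{B\phi(B)}\ge1 .
\]
Define $W$ and $\varepsilon>0$ by
\begin{equation}\label{eps}
W=\bar v_{m-1}^{\,\mu}\asymp T^{2\mu/p},\qquad
\varepsilon^2=\min\Big[1,\frac{HW}{4\gamma T}\Big]\gtrsim\min[1,\calR(T)],
\end{equation}
and complete the definition of $G$ with
\[
G(z_m+t)=-\max\big[0,\ \min[\varepsilon,\,t,\,H/\varepsilon-t]\big]\qquad(t\ge0).
\]
Then $G$ is $1$-Lipschitz. The total decrease of $F$ beyond $z_m$ is at most $H$, so $F\ge0=F(x_0)$. On the interval $I=(z_m,\,z_m+H/\varepsilon-\varepsilon]$ we have $G(z_m+t)=-\min[\varepsilon,t]$.

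\medskip\noindent
\emph{The samples.} For $\ell<m$, let $\pi_\ell=\beta/(2\beta+2a_\ell)\le\half$ and
\[
g(z_\ell,\zeta)=\begin{cases}
-a_\ell&\text{if }\zeta<\pi_\ell,\\
T\,(G(z_\ell)+\pi_\ell a_\ell)&\text{if }\zeta>1-1/T,\\
0&\text{otherwise.}
\end{cases}
\]
This estimate is unbiased. Both $G(z_\ell)$ and $\pi_\ell a_\ell$ lie in $[0,\beta/2]$, so $|g|\le T\beta$ and $\E|g|\le3\beta/2$. Hence $\E|g|^p\le\frac32T^{p-1}\beta^p=\frac32$, and the noise has $L^p$ norm at most $\frac32+\half=2$.

On $I$ we let $g=G$. At all remaining points, including $z_m$, we let $g=G-2$ if $\zeta<\half$ and $g=G+2$ otherwise. The problem is admissible.

\medskip\noindent
\emph{The climb.} Let $\tau_0=0$ and $\tau_{\ell+1}=1+\min\{j\ge\tau_\ell:\zeta_j<\pi_\ell\}$, and write $\tau=\tau_m$. By \eqref{seq1}, $\E\tau=\sum_\ell1/\pi_\ell\le T/8$, so $\mathbb P[\tau>T/2]\le\frac14$. The probability that one of the first $\lfloor T/2\rfloor$ variables $\zeta_j$ exceeds $1-1/T$ is at most $\half$. The event
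\[
\mathcal E=\{\tau\le T/2\ \text{ and }\ \zeta_j\le1-1/T\text{ for all }j<\tau\}
\]
thus has probability at least $\frac14$.

A zero sample changes neither the iterate nor the scaling. On $\mathcal E$, the algorithm therefore visits $z_0,\dots,z_m$ in order, with $x_\tau=z_m$ and $v_{\tau-1}=\bar v_{m-1}$ (we drop the index $i$). For each $j$, the event $\mathcal E\cap\{\tau=j\}$ depends only on $\zeta_0,\dots,\zeta_{j-1}$. Consequently $\mathcal E\cap\{g_\tau=-2\}$ has probability at least $\frac18$. We now argue on this event.

\medskip\noindent
\emph{The descent.} Let $t_j=x_j-z_m$. We show by induction that $x_j\in I$ for $\tau<j\le k$. If $x_{\tau+1},\dots,x_{j-1}$ lie in $I$, the samples at these points lie in $[-\varepsilon,0)$, so $0<t_j\le(2\gamma+\gamma\varepsilon T)/W$. Since $W\to\infty$, $W=o(T)$ and $H\gtrsim1$, it follows from \eqref{eps} that, for large $T$,
\[
\varepsilon t_j+\varepsilon^2\le\frac{2\gamma}W+\frac{2\gamma\varepsilon^2T}W\le\frac H2+\frac H2 .
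\]
This says that $x_j\in I$.

Moreover, $W\le w_j\le(\bar v_{m-1}+4T)^\mu\lesssim W$ for $\tau\le j\le k$, because $T\le A$. The sequence $t_j$ is increasing and starts from $t_{\tau+1}\gtrsim1/W$. It is multiplied by $1+\gamma/w_j$ at each iteration where $t_j<\varepsilon$. It therefore reaches $\varepsilon\le1$ within $\calO(W\log W)=o(T)$ iterations. Hence $G_j=-\varepsilon$ for all $j\in[3T/4,k]$, and (i) follows from \eqref{eps}.

\medskip\noindent
\emph{A single problem.} In the example above, consider the run whose samples are $-a_0,\dots,-a_{m-1}$, and afterwards $G$ on $I$ and $G-2$ elsewhere. These samples are negative, bounded, and bounded away from zero. The steps are thus at least a fixed multiple of $(j+1)^{-\mu}$, and the iterates increase to $+\infty$. Every finite part of this run has positive probability. Hence there are deterministic $N$, $\varsigma'$ and $x'>z_m+H/\varepsilon+1$ such that, with positive probability, $x_N=x'$, $v_{N-1}=\varsigma'$ and all earlier iterates are less than $x'$.

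On $[x',\infty)$, replace $G$ and $g$ by the translates of those constructed for $\varsigma'$ and a new horizon $T'\ge N$. The problem remains admissible because $G(x')=0$ and $F(x')\ge0$. The events considered so far only use samples at points less than $x'$, so they are unaffected. Let $k'=N+T'-1$. Since $\calR(k'+1)\asymp\calR(T')$, part (i) gives
\[
y_{k'}\ge c'\min[1,\calR(k'+1)]
\]
for all large $T'$, with $c'>0$ independent of $T'$. We repeat this extension indefinitely, choosing $T'$ at the $s$-th repetition so large that $k'\ge s$ and $s\,\eta_{k'}\le c'$. The junction points tend to infinity, so this defines one admissible problem, and it satisfies (ii).
\end{proof}

Part (ii) shows that the rate exponent cannot be increased even with constants depending on the individual problem. It also shows that no rate at all can be guaranteed if $\rho(\mu,p)\le0$, since $\calR\gtrsim1$ in that case. As $\rho_1$ increases with $\mu$ while $\rho_2$ and $\rho_3$ decrease, the two theorems have the following consequence.

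\begin{corollary}\label{c:best}
The function $\rho(\cdot,p)$ has the unique maximizer $\mu_*=p/(p+2)$, and
\[
\rho(\mu_*,p)=1-\frac4{p(p+2)} .
\]
Some member of the class \eqref{wada} has a worst-case bound on $y_k$ tending to zero if and only if $p>\sqrt5-1$. For $p\in(\sqrt5-1,2)$, the best worst-case order in the class is exactly $k^{-\rho(\mu_*,p)}$.
\end{corollary}

\subsection{Comparison with prior work for $\mu=\frac12$}

We have $\rho(\half,p)=3/2-2/p$, which is the exponent found in \cite{Liu}. For $p<2$, every $\mu\in(p/4,\half)$ gives a strictly larger value, so $\mu_*$ need not be known accurately. The largest gain is
\[
\rho(\mu_*,p)-\rho(\half,p)=\frac{2-p}{2p+4}.
\]
The reason is that a smaller $\mu$ limits the lasting effect of a large sample on the scaling. Below $\mu_*$, this benefit is outweighed by the length of the step that the same sample produces.

Theorem~\ref{t:lower} is consistent with the faster rates in \cite{Jiang}. In our examples the law of the noise depends on $x$, which is allowed in \cite{GJT,Liu} but not in \cite{Jiang}.

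\section{A ``power mean'' class of \textsf{ASGRAD} algorithms}\label{s:mean}

The bias is harmful in Theorem~\ref{t:lower} because the scaling \eqref{wada} can stay small for a long time. Nonzero i.i.d.\ additive noise prevents this, a fact exploited in \cite{Jiang}. The algorithm can also prevent it by itself. For $\mu\in[\half,1)$ and $\varsigma>0$, let
\begin{equation}\label{wmean}
w_{i,k}=(k+1)^\mu\,\xi_{i,k},\qquad
\xi_{i,k}=\Big(\varsigma+\frac1{k+1}\sum_{\ell=0}^k|g_{i,\ell}|^{1/\mu}\Big)^\mu .
\end{equation}
This is a variant of the \emph{avrgi} scaling of \cite{GJT}, with a power mean in place of the arithmetic mean. Accumulating powers other than squares was suggested for Adam in \cite{KB}.

\begin{theorem}\label{t:mean}
Suppose that Assumptions~\ref{as1}--\ref{as3} hold and that \textsf{ASGRAD} uses the scaling \eqref{wmean}, with $\half\le\mu\le1/p$ and $\mu>3/p-2$. Then, for all $k\ge0$,
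\[
\E\Big[\average_{j\in\{0,\dots,k\}}\|G_j\|^2\Big]\lesssim\frac{1+\log(k+1)}{(k+1)^{1-1/p}}+\frac1{(k+1)^{2+\mu-3/p}} .
\]
\end{theorem}

\begin{proof}
We have $w_{i,j}^{1/\mu}=\sum_{\ell\le j}(\varsigma+|g_{i,\ell}|^{1/\mu})$, so Assumption~\ref{as4} holds. Since $\mu p\le1$, we also have $w_{i,k}^p\le\sum_j(\varsigma^{\mu p}+|g_{i,j}|^p)$. Thus $U=1+\max_iw_{i,k}$ belongs to $L^p$, and \eqref{mom} gives
\begin{equation}\label{U}
\nrm Up\lesssim T^{1/p}\sqrt{1+y_k}.
\end{equation}
We apply Lemma~\ref{l:key} with $\lambda=1$ and $r=p/(p-1)$. Because $|s^L_{i,j}|\le1$ and $1/\mu\le2$,
\[
(s^L_{i,j})^2\le|s^L_{i,j}|^{1/\mu}\le\frac{|g_{i,j}|^{1/\mu}}{\varsigma+\sum_{\ell\le j}|g_{i,\ell}|^{1/\mu}} .
\]
Hence $Q_\lambda\le Q\lesssim1+\log U$ by \eqref{int}, and $\nrm Qr\lesssim1+\log\nrm Up$ by \eqref{logmom}. Moreover, $u_{i,j-1}\ge\max[1,(\varsigma j)^\mu]\gtrsim(j+1)^\mu$, so \eqref{theta} gives
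\[
P\lesssim\sum_j(j+1)^{\alpha-1-\mu}\lesssim K,\qquad\text{where }K=1+\log T+T^{\alpha-\mu}.
\]
H\"older's inequality and Lemma~\ref{l:key} now yield
\[
Ty_k\le\E[US]\le\nrm Up\nrm Sr\lesssim\nrm Up\big(K+\log\nrm Up\big)<\infty .
\]
Inserting \eqref{U}, we obtain
\[
y_k\lesssim T^{1/p-1}K\,\sqrt{1+y_k}\,\big(1+\log(1+y_k)\big).
\]
The condition $\mu>3/p-2$ ensures that $T^{1/p-1}K\lesssim1$. It follows first that $y_k\lesssim1$, and then that $y_k\lesssim T^{1/p-1}K$, which is the stated bound.
\end{proof}

The choice $\mu=1/p$ is always allowed and gives the rate exponent $1-1/p$. Values $\mu>1/p$ are covered as well, since Assumption~\ref{as3} remains true when $p$ is lowered to $1/\mu$.

The choice $\mu=\half$ needs no knowledge of $p$. For $p>6/5$ it gives the exponent $\min(1-1/p,\,5/2-3/p)$. The rate proved for Adagrad in \cite{Jiang} under i.i.d.\ additive noise is thus available under the general Assumption~\ref{as3}. Since
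\[
1-\frac1p-\rho(\mu_*,p)=\frac{2-p}{p(p+2)}\qquad\text{and}\qquad
\frac52-\frac3p-\rho(\mu_*,p)=\frac32-\frac1p-\frac2{p+2}
\]
are both positive on $(6/5,2)$, Theorem~\ref{t:lower} shows that this one method has a polynomially better worst case than every member of the class \eqref{wada} throughout that range.

\section{Illustration}\label{s:table}

Table~\ref{tab} evaluates the rate exponents proved above for a few tail indices. For instance, when $p=3/2$, guaranteeing $y_k\le\epsilon^2$ takes of the order of $\epsilon^{-12}$ iterations with Adagrad, $\epsilon^{-8.4}$ with $\mu_*=3/7$, and at most $\epsilon^{-6}$ with \eqref{wmean}, up to logarithms.

\begin{table}[htbp]
\centering
\begin{tabular}{c|cc|cc}
&\multicolumn{2}{c|}{scaling \eqref{wada} (exact)}&\multicolumn{2}{c}{scaling \eqref{wmean} (guaranteed)}\\
$p$&$\mu=1/2$&$\mu=p/(p+2)$&$\mu=1/2$&$\mu=1/p$\\\hline
$2$&$1/2$&$1/2$&$1/2$&$1/2$\\
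$3/2$&$1/6$&$5/21$&$1/3$&$1/3$\\
$4/3$&--&$1/10$&$1/4$&$1/4$\\
$5/4$&--&$1/65$&$1/10$&$1/5$\\
$6/5$&--&--&--&$1/6$
\end{tabular}
\caption{Rate exponents (larger is better). A dash means that the formula for the exponent is not positive.}\label{tab}
\end{table}

\section{Conclusions}\label{s:concl}

We have found the exact worst-case order of every Adagrad-like algorithm of \cite{GJT} under a moment condition of any order $p\in(1,2]$. The optimality of the square root is specific to finite variance. In general the best exponent is $p/(p+2)$, and the class has a guaranteed rate exactly when $p>\sqrt5-1$. A second class in the same framework is faster for $p<2$ and covers all $p>1$.

The lower bounds concern the average \eqref{yk}, with $\varsigma$ and $\gamma$ independent of the horizon. They do not address the best iterate. We have not optimized the constants or proved Theorem~\ref{t:mean} sharp, and for $p<2$ none of our bounds reaches the minimax rate of tuned clipping.

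\appendix

\section{Two classical martingale inequalities}

\begin{lemma}\label{l:mart}
Let $r\in(1,\infty)$, and let $X_j\in L^r$ be $\calF_{j+1}$-measurable for $j\in\{0,\dots,k\}$.
\begin{itemize}
\item[(i)] If all $X_j\ge0$, then $\big\|\sum_j\E_jX_j\big\|_{L^r}\le r\big\|\sum_jX_j\big\|_{L^r}$.
\item[(ii)] For a constant $c_r$ depending only on $r$,
\[
\Big\|\max_{m\le k}\Big|\sum_{j=0}^m(X_j-\E_jX_j)\Big|\,\Big\|_{L^r}\le c_r\Big\|\Big(\sum_jX_j^2\Big)^{1/2}\Big\|_{L^r}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
For $Y\ge0$ with unit norm in $L^{r/(r-1)}$, we have
\[
\E\Big[Y\sum_j\E_jX_j\Big]=\E\Big[\sum_jX_j\,\E_jY\Big]\le\E\Big[\Big(\max_j\E_jY\Big)\sum_jX_j\Big].
\]
H\"older's inequality and Doob's maximal inequality then give (i). By Burkholder's inequality \cite{Bur}, the left-hand side of (ii) is at most a constant times the $L^r$ norm of $(\sum_j(X_j-\E_jX_j)^2)^{1/2}$. By Stein's inequality \cite[Chapter~IV]{Stein}, the $L^r$ norm of $(\sum_j(\E_jX_j)^2)^{1/2}$ is at most a constant times that of $(\sum_jX_j^2)^{1/2}$. Both constants depend only on $r$, and (ii) follows from the triangle inequality.
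\end{proof}

\section{Proof of Lemma~\ref{l:step}}\label{a:step}

Write $G=G_{i,j}$, $g=g_{i,j}$, $u=u_{i,j-1}$ and $q=p/(p-1)$. Let $\delta=u\,d_{i,j}\in[0,1]$ and $\pi=\E_j\delta$. Since $1/u_{i,j}=(1-\delta)/u$ and $u$ is $\calF_j$-measurable,
\begin{equation}\label{b1}
u\,G\,\E_j\Big[\frac g{u_{i,j}}\Big]=G^2-G\,\E_j[g\delta]\ge G^2-|G|\big(\sigma+(1+\kappa)|G|\big)\pi^{1/q}.
\end{equation}
Here we used the conditional H\"older inequality, Assumption~\ref{as3} and $\delta^q\le\delta$. The inequality $x\le1+x^q$ with $x=(4+4\kappa)\pi^{1/q}$ gives
\[
(1+\kappa)\pi^{1/q}\le\tfrac14+\kappa_1\pi .
\]
Since $2/q=1-\alpha$, we also have $\sigma|G|\pi^{1/q}\le\frac14G^2+\sigma^2\pi^{1-\alpha}$. By the weighted arithmetic--geometric mean inequality and \eqref{theta},
\[
\pi^{1-\alpha}=\big[(j+1)^\alpha\pi\big]^{1-\alpha}\big[(j+1)^{\alpha-1}\big]^\alpha\le(j+1)^\alpha\pi+\theta_j .
\]
We insert these three bounds in \eqref{b1}, divide by $u$, and use $\pi/u=\E_j[d_{i,j}]$. \qed

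\section{Proof of Lemma~\ref{l:key}}\label{a:key}

The telescoping argument in \eqref{c3} is due to Wang et al.\ \cite{Wang}. Controlling the gradients through the largest function value is as in \cite{AK}, and a second-moment bound on a similar weighted sum appears in \cite{Jiang}. Define
\[
X_j=\gamma_j\sum_i\frac{G_{i,j}g_{i,j}}{u_{i,j}},\qquad
D_j=\sum_i\big(\kappa_1G_{i,j}^2+\sigma^2(j+1)^\alpha\big)d_{i,j},\qquad
M=\max_{m\le k}\Big|\sum_{j=0}^m(X_j-\E_jX_j)\Big|,
\]
and
\begin{equation}\label{Z}
Z=\Delta+\frac L2Q+\lambda Q_\lambda+\sigma^2P+\sum_j\E_jD_j+M .
\end{equation}
We have $\|G_j\|\le\|G_0\|+L\sqrt{TQ}$, $|X_j|\le\|G_j\|\,\|s_j^L\|$, $d_{i,j}\le1$ and $P\le nT^\alpha$. As $Q\in L^r$, the variables $X_j$, $D_j$ and $Z$ all belong to $L^r$.

\medskip\noindent
$\bullet$ We first show that $Z$ dominates both $S$ and the gradients. If $w_{i,j}\ge\lambda$, then $u_{i,j}=w_{i,j}$. Otherwise $u_{i,j}=u_{i,j-1}=\lambda$, and
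\[
|G_{i,j}g_{i,j}|\Big(\frac1{w_{i,j}}-\frac1{u_{i,j}}\Big)\le|G_{i,j}s^L_{i,j}|\le\frac{G_{i,j}^2}{4u_{i,j-1}}+\lambda(s^L_{i,j})^2 .
\]
By \eqref{lip} and $\gamma_j\le1$, we therefore have
\[
F(x_{j+1})\le F(x_j)-X_j+\gamma_j\sum_i\frac{G_{i,j}^2}{4u_{i,j-1}}+\lambda\sum_i(s^L_{i,j})^2\mathbf 1_{\{w_{i,j}<\lambda\}}+\frac L2\|s^L_j\|^2 .
\]
Since $\gamma_j$ is $\calF_j$-measurable, Lemma~\ref{l:step} gives
\[
-\E_jX_j\le-\gamma_j\sum_i\frac{G_{i,j}^2}{2u_{i,j-1}}+\sigma^2\sum_i\frac{\theta_j}{u_{i,j-1}}+\E_jD_j .
\]
Combining these inequalities and summing, we find that, for every $m\le k$,
\[
F(x_{m+1})-\Flow+\frac\gamlow4\sum_{j=0}^m\sum_i\frac{G_{i,j}^2}{u_{i,j-1}}\le Z .
\]
Together with $Z\ge\Delta$ and \eqref{lip}, this implies
\begin{equation}\label{c1}
S\le\frac{4Z}\gamlow\qquad\text{and}\qquad\max_{j\le k}\|G_j\|^2\le2LZ .
\end{equation}

\medskip\noindent
$\bullet$ Consider next the term $M$. By \eqref{c1}, $\sum_jX_j^2\le2LZQ$. Lemma~\ref{l:mart}(ii) and Young's inequality yield
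\begin{equation}\label{c2}
\nrm Mr\le\big\|c_r\sqrt{2LZQ}\big\|_{L^r}\le\tfrac14\nrm Zr+2Lc_r^2\nrm Qr .
\end{equation}

\medskip\noindent
$\bullet$ Consider finally the terms $D_j$. Let $\eta=\gamlow/(16r\kappa_1)$, and note that $a^2-b^2\le2a(a-b)\le\eta a^2+(a-b)^2/\eta$. We sum by parts and use $u_{i,j}\ge1$ and $\|G_j-G_{j-1}\|\le L\|s^L_{j-1}\|$ to obtain
\begin{equation}\label{c3}
\sum_{i,j}G_{i,j}^2d_{i,j}\le\|G_0\|^2+\sum_i\sum_{j=1}^k\frac{G_{i,j}^2-G_{i,j-1}^2}{u_{i,j-1}}\le2L\Delta+\eta S+\frac{L^2}\eta Q .
\end{equation}
Moreover, by \eqref{theta},
\[
\sum_{i,j}(j+1)^\alpha d_{i,j}=\sum_i\sum_{\ell=0}^k\theta_\ell\sum_{j=\ell}^kd_{i,j}\le P .
\]
Lemma~\ref{l:mart}(i), \eqref{c1} and the choice of $\eta$ then give
\begin{equation}\label{c4}
\Big\|\sum_j\E_jD_j\Big\|_{L^r}\le\tfrac14\nrm Zr+r\kappa_1\Big(2L\Delta+\frac{L^2}\eta\nrm Qr\Big)+r\sigma^2\nrm Pr .
\end{equation}

\medskip
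We now take $L^r$ norms in \eqref{Z}, insert \eqref{c2} and \eqref{c4}, and subtract the finite quantity $\half\nrm Zr$ from both sides. This bounds $\nrm Zr$ by an expression of the announced form, and \eqref{c1} transfers the bound to $S$. \qed

\section{Proof of Lemma~\ref{l:seq}}\label{a:seq}

Note that $B=T\beta^2\ge1$ and $A=TB$. The sequence has two blocks. The first has $m_1=\lfloor T/100\rfloor$ terms, all at most $\beta$, and provides the first inequality in \eqref{seq2}.

\medskip\noindent
$\bullet$ If $\mu<\half$ or $p=2$, let $a_\ell=\beta$. Then $\bar v_\ell\le\varsigma+B$, so $\beta\sum_{\ell<m_1}h_\ell\gtrsim B^{1-\mu}=\sqrt{B\phi(B)}$. (When $p=2$, we have $B=1$.)

\medskip\noindent
$\bullet$ If $\mu>\half$ and $p<2$, let $a_\ell=T^{-1/2}\le\beta$. Then $\bar v_\ell\le\varsigma+1$, so $\beta\sum_{\ell<m_1}h_\ell\gtrsim\beta\sqrt T=\sqrt{B\phi(B)}$.

\medskip\noindent
$\bullet$ If $\mu=\half$ and $p<2$, let $a_\ell^2=\varsigma\vartheta(1+\vartheta)^\ell$ with $\vartheta=(\log B)/T$. Since $B\to\infty$, we have $a_\ell^2\le\varsigma B^{1/100}(\log B)/T\le\beta^2$ for large $T$. Moreover, $\bar v_\ell=\varsigma(1+\vartheta)^{\ell+1}$ and $h_\ell=\gamma\sqrt{\vartheta/(1+\vartheta)}$. Hence $\beta\sum_{\ell<m_1}h_\ell\gtrsim\beta\sqrt{T\log B}\asymp\sqrt{B\phi(B)}$.

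\medskip
The second block is $a_{m_1+t}=2^t\sqrt B$ for $t\in\{0,\dots,m_2\}$, where $m_2=\lfloor\log_2(\sqrt T/100)\rfloor$. Thus $m=m_1+m_2+1$, and all terms are at most $T\beta$. For large $T$,
\[
\sum_{\ell<m}2\Big(1+\frac{a_\ell}\beta\Big)\le4m_1+2(m_2+1)+2^{m_2+2}\sqrt T\le\frac{8T}{100}+2(m_2+1)\le\frac T8 .
\]
In the second block,
\[
a_\ell^2\le\bar v_\ell\le\varsigma+B+\tfrac43a_\ell^2\le(\varsigma+3)\,a_\ell^2 .
\]
Hence $\bar v_{m-1}\asymp a_{m-1}^2\asymp A$, which completes \eqref{seq1}, and $h_\ell^2\asymp a_\ell^{2-4\mu}$ throughout this block.

It remains to prove the second inequality in \eqref{seq2}. If $\mu<\half$, the last term alone is of order $A^{1-2\mu}=\phi(A)$. If $\mu=\half$, the second block has $m_2+1\asymp\phi(A)$ terms, each of order one. If $\mu>\half$, then $\phi(A)=1$ and there is nothing to prove. \qed

\end{document}
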